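# Removing the Curvature Term from Stochastic Gradient Descent over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

On a negatively curved manifold, the step size of stochastic gradient descent is usually divided by $\sqrt\zeta$, where $\zeta$ grows linearly with the distance to the optimum. The learning-rate-free method RDoG has this correction built in. We ask whether it is needed when the gradients come from $S$-smooth, geodesically convex sample losses. It is not, and it can do harm. On every symmetric Hadamard manifold, the unmodified step of size $\eta\le c/S$ satisfies the Euclidean distance inequality up to a factor $1+O(S\eta)$. The constants are independent of curvature, dimension, rank and distance. Under a lower curvature bound alone the factor is $1+O(\zeta\sqrt{S\eta})$, and this dependence on $\zeta$ and $\eta$ is sharp. Deleting the correction from RDoG therefore gives the Euclidean leading term, whereas keeping it can cost a factor of nearly $\sqrt\zeta$.

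## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x),\qquad f=\mathbb E[h],\tag{1}$$

where $h$ is a random geodesically convex loss on a Riemannian manifold $\mathcal M$. Suppose the gradients are bounded by $L$ and the initial point is at distance $d_0$ from a minimizer. The classical guarantee for $T$ steps of Riemannian stochastic gradient descent (RSGD; Bonnabel, 2013) is $O(Ld_0\sqrt{\zeta/T})$. Here $\zeta\asymp1+\sqrt{|\kappa|}\,d_0$, and $\kappa$ bounds the curvature from below (Zhang & Sra, 2016).

Dodd, Sharrock and Nemeth (2024) take this rate as their benchmark. Their Riemannian Distance over Gradients (RDoG) divides the DoG step size of Ivgi et al. (2023) by an estimate of $\sqrt\zeta$. They also study the version with the curvature term omitted, CO-RDoG, and obtain a bound that is worse by a further $\sqrt\zeta$ (their Remark 3.10 and Appendix D.5). This compares two upper bounds. Which of the two algorithms is actually faster?

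For smooth convex sample losses, we find that the ranking is reversed. The usual analysis applies convexity and a comparison law of cosines separately, but the two cannot be tight together. The law of cosines is costly only when the gradient is transverse to the geodesic leading to the optimum. In negative curvature, a transverse gradient forces a smooth convex loss to bend along that geodesic, which leaves slack in the convexity inequality.

**Contributions.** We prove that on symmetric Hadamard manifolds, including hyperbolic space and the positive definite matrices, this slack absorbs the curvature term (Theorem 3.3). On general manifolds we determine how much of the term survives (Theorems 3.5 and 5.2). Both results concern the ordinary explicit step, with one gradient per sample. We deduce learning-rate-free guarantees with no curvature in the leading term (Theorems 3.7 and 3.8), and show that RDoG does not attain them (Theorem 5.1).

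## 2 Preliminaries

### 2.1 Riemannian Geometry

**Exponential maps.** Throughout, $\mathcal M$ is complete and connected, with distance $d$. We write $\operatorname{Log}_x y$ for any shortest $v$ with $\exp_x v=y$.

**Curvature.** For $\kappa<0$, let $\zeta_\kappa(r)=\sqrt{|\kappa|}\,r\coth(\sqrt{|\kappa|}\,r)$, and let $\zeta_0=1$. Then $\max(1,\sqrt{|\kappa|}\,r)\le\zeta_\kappa(r)\le1+\sqrt{|\kappa|}\,r$.

**Symmetric spaces.** A *symmetric Hadamard manifold* is a product of a Euclidean space and irreducible symmetric spaces of noncompact type, each with an arbitrary scaling (Helgason, 1978).

**Geodesic averages.** Given positive weights $w_s$, set $\tilde x_1=x_0$ and

$$\tilde x_{t+1}=\exp_{\tilde x_t}\Big(\frac{w_t}{\sum_{s\le t}w_s}\operatorname{Log}_{\tilde x_t}x_t\Big).$$

### 2.2 Function Classes

**Smooth convex losses.** For $S>0$, let $\mathcal F_S$ be the class of geodesically convex functions whose gradient is $S$-Lipschitz under parallel transport. Every $h\in\mathcal F_S$ satisfies

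$$0\le h(\exp_xv)-h(x)-\langle\nabla h(x),v\rangle\le\tfrac S2\|v\|^2.\tag{2}$$

An example is the loss $\log(\xi^\top X^{-1}\xi)+\frac1n\log\det X$ of Tyler's scatter estimator. Under the affine-invariant metric it is $1$-Lipschitz and lies in $\mathcal F_1$, for every $n$.

**The step inequality.** Let $g=\nabla h(x)$ and $x^+=\exp_x(-\eta g)$. We say that the step *has factor $Z$ at $u$* if

$$d(x^+,u)^2\le d(x,u)^2-2\eta\,[h(x)-h(u)]+Z\eta^2\|g\|^2.\tag{3}$$

In Euclidean space one can take $Z=1$. If the curvature is at least $\kappa$, one can take $Z=\zeta_\kappa(d(x,u))$ (Zhang & Sra, 2016, Corollary 8).

## 3 Algorithms and Theory

We use the following conditions.

**Assumption 3.1 (Curvature).** The sectional curvature of $\mathcal M$ is at least $\kappa$, where $-\infty<\kappa\le0$.

**Assumption 3.2 (Sample losses).** The losses $h_0,h_1,\dots$ are i.i.d., $L$-Lipschitz and in $\mathcal F_S$. Their mean $f$ has a minimizer $x_\star$.

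RSGD is the recursion $x_{t+1}=\exp_{x_t}(-\eta_tg_t)$ with $g_t=\nabla h_t(x_t)$. We write $d_t=d(x_t,x_\star)$, $G_t=\sum_{s\le t}\|g_s\|^2$ and $\log_+=1+\log$.

### 3.1 Gradient Steps on Symmetric Spaces

Our main result removes the geometry from (3).

**Theorem 3.3.** *There is a universal constant $C_0$ with the following property. Let $\mathcal M$ be a symmetric Hadamard manifold, $h\in\mathcal F_S$ and $\eta\le1/(C_0S)$. Then, for all $x,u\in\mathcal M$, inequality (3) holds with*

$$Z=1+C_0S\eta\le2.$$

*Proof.* See Appendix B. ∎

**Corollary 3.4.** *Run RSGD with a constant step size $\eta$ on a symmetric Hadamard manifold.*

*(a) Let $h_0,\dots,h_{T-1}\in\mathcal F_S$ be arbitrary $L$-Lipschitz losses, and let $\eta=\min\{R/(L\sqrt T),\,1/(C_0S)\}$. Whenever $d(x_0,u)\le R$,*

$$\sum_{t<T}[h_t(x_t)-h_t(u)]\le LR\sqrt T+C_0SR^2.$$

*(b) Under Assumption 3.2, let $\sigma_\star^2=\mathbb E\|\nabla h_0(x_\star)\|^2$ and $\eta\le1/(C_0S)$. The uniformly weighted average satisfies*

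$$\mathbb Ef(\tilde x_T)-f(x_\star)\le\frac{d_0^2}{\eta T}+4\eta\sigma_\star^2.$$

*Proof.* See Appendix B.4. ∎

Neither part uses a projection or assumes that the iterates are bounded.

### 3.2 Gradient Steps Under a Lower Curvature Bound

Without symmetry the curvature term persists, but it fades as the step size decreases.

**Theorem 3.5.** *Suppose Assumption 3.1 holds and $h\in\mathcal F_S$. For all $\eta>0$ and $x,u\in\mathcal M$, inequality (3) holds with*

$$Z=1+\big(d(x,u)+\eta\|g\|\big)\sqrt{|\kappa|S\eta}.$$

*Proof.* See Appendix C. ∎

**Remark 3.6.** No upper curvature bound is needed. Theorem 5.2 shows that the order $d(x,u)\sqrt\eta$ is attained on Hadamard surfaces, so Theorem 3.3 fails without symmetry.

### 3.3 Distance Over Gradients Without the Curvature Term

The schedules we compare differ in a normalizer $A_t$.

> **Algorithm 1.** Input: $x_0$, an initial estimate $\epsilon>0$, and a horizon $T$.
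>
> For $t=0,\dots,T-1$, set $\bar r_t=\max(\epsilon,\max_{s\le t}d(x_s,x_0))$ and take an RSGD step with $\eta_t=\bar r_t/A_t$.
>
> Output the average $\tilde x_\tau$ with weights $\bar r_s$, where $\tau\le T$ maximizes $\sum_{s<\tau}\bar r_s/\bar r_\tau$.

RDoG uses $A_t=\sqrt{\zeta_\kappa(\bar r_t)G_t}$, with its own averaging weights. CO-RDoG uses $A_t=\sqrt{G_t}$, and so needs none of $\kappa$, $S$ or $L$. For $\delta\in(0,1)$, put $\theta=\log(4/\delta)$.

**Optimality gap in terms of the distance travelled.**

**Theorem 3.7.** *Suppose Assumptions 3.1 and 3.2 hold, and write $D=d_0+\bar r_T$. With probability at least $1-\delta$, CO-RDoG satisfies*

$$f(\tilde x_\tau)-f(x_\star)=O\left(\Big(LD\sqrt{\frac\theta T}+\frac{\zeta_\kappa(D)^2SD^2}{T}\Big)\log_+\frac D\epsilon\right).$$

*On a symmetric Hadamard manifold, $\zeta_\kappa(D)^2$ can be replaced by $\zeta_\kappa(D)$.*

*Proof.* See Appendix D.2. ∎

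In the bounds of Dodd et al., the $T^{-1/2}$ term carries $\zeta_\kappa(D)$ for CO-RDoG and $\sqrt{\zeta_\kappa(D)}$ for RDoG.

**Stability analysis.** To replace $D$ by $d_0$, we tame the schedule, as Ivgi et al. do. Set

$$A_t=17L\sqrt{T\theta}+S\bar r_t\,\chi(\bar r_t),\tag{4}$$

where $\chi\equiv C_0$ on a symmetric Hadamard manifold, and $\chi(r)=|\kappa|r^2$ in general.

**Theorem 3.8.** *Suppose Assumptions 3.1 and 3.2 hold and $\epsilon\le3d_0$. With probability at least $1-\delta$, Algorithm 1 with (4) satisfies $\bar r_T\le3d_0$ and*

$$f(\tilde x_\tau)-f(x_\star)=O\left(\Big(Ld_0\sqrt{\frac\theta T}+\frac{\chi(d_0)Sd_0^2}{T}\Big)\log_+\frac{4d_0}\epsilon\right).$$

*If $T\ge(Sd_0\chi(3d_0)/L)^2$, the same holds with the second summand of (4) deleted.*

*Proof.* See Appendix D.3. ∎

On a symmetric Hadamard manifold, the curvature appears in neither this algorithm nor its guarantee.

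## 4 Related Work

**Explicit Riemannian methods.** The bounds of Zhang and Sra (2016) for RSGD carry $\sqrt\zeta$ in the noise term, even for smooth objectives. The same factor appears in the regret bound for Riemannian online gradient descent (Wang et al., 2023). For a single smooth function, Martínez-Rubio et al. (2024) obtain the Euclidean rate for gradient descent on hyperbolic space. That result does not cover losses that change at each step. For nonsmooth functions on high-dimensional hyperbolic space, the factor is unavoidable (Criscitiello, 2026; Wu et al., 2026).

**Curvature-free guarantees.** The closest earlier result is that of Roux et al. (2025), who obtain Euclidean regret on Hadamard manifolds through implicit updates. Each of their rounds solves a proximal subproblem using repeated gradients of the same loss. Another route strengthens geodesic convexity to horospherical convexity (Criscitiello & Kim, 2025; Sahinoglu & Shahrampour, 2025). To our knowledge, Corollary 3.4 is the first curvature-free regret bound for the plain explicit step with smooth geodesically convex losses in negative curvature.

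**Techniques.** Criscitiello and Boumal (2023, Propositions 13 and 55) observed that hyperbolic geometry limits the slope of a smooth convex function and prevents it from being affine. Lemmas B.2 and B.4 are quantitative relatives of these facts, valid in any rank. Lemma B.1(ii) is akin to the self-concordance of squared distance (Hirai et al., 2023). The weighted-regret and stopping-time arguments in Appendix D are those of Ivgi et al. (2023) and Dodd et al. (2024).

## 5 Examples

Let $H(r)=r^2/2$ for $r\le1$ and $H(r)=r-1/2$ for $r\ge1$. The hyperbolic plane has curvature $-1$.

### 5.1 Robust Location on the Hyperbolic Plane

The factor $\sqrt\zeta$ belongs to RDoG itself, and no better analysis can remove it.

**Theorem 5.1.** *Let $T\ge R^2$, $R\ge32\log_+T$ and $\epsilon=1$. On the hyperbolic plane there is an instance of Assumption 3.2 with $L=1$, $S=2$ and $d_0\in[R-1,R]$ for which each of the following has probability at least $3/4$.*

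*(a) RDoG has $\bar r_T\le R/2$, and its iterates and all their geodesic averages have optimality gap at least $\frac1{23}R\sqrt{R/T}$.*

*(b) CO-RDoG has optimality gap $O(R\log R/\sqrt T)$.*

*Proof.* See Appendix E.1. ∎

### 5.2 A Barrier on a Hadamard Surface

A thin strip of negative curvature can hold RSGD back for exponentially long.

**Theorem 5.2.** *There are universal constants $L,S,c>0$ such that the following holds for all $\eta\le10^{-4}$ and $R\ge2$. Some Hadamard surface with curvature in $[-1,0]$ carries an instance of Assumption 3.2, with $d_0\in[R,2R]$, on which RSGD with step size $\eta$ behaves as follows.*

*(a) The first step has factor $Z$ at $x_\star$ only if $Z\ge cR\sqrt\eta$.*

*(b) With probability at least $1-Te^{-1/\eta^2}$, the points $x_0,\dots,x_T$ and all their geodesic averages have optimality gap at least $cR\eta^{3/2}$.*

*Proof.* See Appendix E.2. ∎

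### 5.3 Rotational Noise

Convexity of the individual samples matters. On the hyperbolic plane, let $\eta\le1$ and $f=\frac\eta4H(d(\cdot,x_\star))$. Let the oracle return $\nabla f\pm V$ with a fair sign. Here $V$ is a smooth field, tangent to the circles around $x_\star$, with unit norm outside the unit ball. Both possible outputs are Lipschitz vector fields.

If $d_t\ge1$, the step has length $\ell\in[\eta,2]$, and

$$\cosh d_{t+1}=\cosh d_t\cosh\ell-\frac{\eta^2}{4}\,\frac{\sinh\ell}{\ell}\,\sinh d_t\ \ge\ \cosh d_t.$$

So for $d_0\ge1$, every iterate has gap $\Omega(\eta\zeta)$, as the classical analysis predicts.

## 6 Discussion

For smooth convex sample losses, the curvature correction protects against a drift that convexity already counteracts. The cancellation is complete on symmetric Hadamard manifolds. In general it leaves an error of order $\zeta\eta^{3/2}$.

Our proof gives $C_0=129600$, which we have not tried to optimize. The assumptions on the losses are global, and the bounds of Section 3.3 use $L\sqrt T$ in place of the observed $\sqrt{G_T}$. Theorem 5.2 concerns RSGD only, and is not a lower bound for other algorithms. We report no numerical experiments.

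## A Useful Results

### A.1 A Trigonometric Bound

**Lemma A.1.** *Under Assumption 3.1, let $\sigma:[0,s]\to\mathcal M$ be a geodesic of speed $b$. Let $z\in\mathcal M$ and $\ell=d(\sigma(s),z)$. Then*

$$\langle\dot\sigma(0),\operatorname{Log}_{\sigma(0)}z\rangle-\langle\dot\sigma(s),\operatorname{Log}_{\sigma(s)}z\rangle\le\big(1+\tfrac13|\kappa|\ell^2\big)sb^2.$$

*Proof.* We may take $b=1$. The left side equals $c\cos A+\ell\cos B$, where $c=d(\sigma(0),z)$ and $A,B$ are the angles of the triangle at the two ends of $\sigma$. If $s\ge c+\ell$, there is nothing to prove.

Otherwise we apply Toponogov's theorem (Cheeger & Ebin, 1975, Theorem 2.2), which requires only the two sides through $z$ to be minimizing. It says that $A$ and $B$ are at least the corresponding angles of the triangle with the same side lengths in the plane of curvature $\kappa$. So it suffices to work in that plane. The case $\kappa=0$ is an identity, and otherwise we rescale to $\kappa=-1$.

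Put $\rho(a)=d(\sigma(a),z)$, and let $p\le\ell$ be the distance from $z$ to the complete line extending $\sigma$. The left side is $\int_0^s(\rho^2/2)''$, and

$$(\rho^2/2)''=1+(\rho\coth\rho-1)\frac{\sinh^2p}{\sinh^2\rho}\le1+\frac{\rho^2}3\cdot\frac{p^2}{\rho^2}\le1+\frac{\ell^2}3.\qquad∎$$

### A.2 Averages, Series and Martingales

We use four known facts.

- **(F1)** For geodesically convex $f$, we have $f(\tilde x_t)\le\sum_{s<t}w_sf(x_s)/\sum_{s<t}w_s$ (Dodd et al., 2024, Lemma A.3).
- **(F2)** For positive nondecreasing $a_0,\dots,a_T$, we have $\max_{t\le T}\sum_{s<t}a_s/a_t\ge e^{-1}\big(T/\log_+(a_T/a_0)-1\big)$ (Ivgi et al., 2023, Lemma 3).
- **(F3)** For $p\in(0,1]$, comparison with an integral gives $\sum_{s\le t}\|g_s\|^2G_s^{p-1}\le G_t^p/p$.
- **(F4)** If martingale differences $X_s$ lie in predictable intervals of length at most $b$, then $\mathbb P(\max_{t\le T}\sum_{s<t}X_s\ge a)\le\exp(-2a^2/(Tb^2))$. This is the maximal Azuma–Hoeffding inequality.

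## B Analysis on Symmetric Spaces

### B.1 Two Geometric Estimates

For a tangent vector $v$, let $J_v=-\mathrm{Riem}(\cdot,v)v\succeq0$ be the Jacobi operator, and put $\omega(v)=\|J_v\|_{\rm op}^{1/2}$. On a product, $\omega$ is the maximum of its values on the factors. For $x,u\in\mathcal M$ and $v\in T_x\mathcal M$, define

$$Q(v)=\operatorname{Hess}_x\big(\tfrac12d(\cdot,u)^2\big)[v,v]-\|v\|^2\ge0.$$

**Lemma B.1.** *(i) For $g\in T_p\mathcal M$, the Hessian of $y\mapsto\langle g,\operatorname{Log}_py\rangle$ has norm at most $2\omega(g)$ everywhere.*

*(ii) We have $d(\exp_xv,u)^2\le d(x,u)^2-2\langle v,\operatorname{Log}_xu\rangle+\|v\|^2+e^{4\omega(v)}Q(v)$.*

*Proof.* Both claims pass to products and are trivial in Euclidean space. So let $\mathcal M$ be irreducible and of noncompact type.

Fix a base point $p$, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $\mathfrak p=T_p\mathcal M$. For $v\in\mathfrak p$, the operator $\operatorname{ad}_v$ on $\mathfrak g$ is symmetric for the Cartan inner product and has norm $\omega(v)$. The metric is $\langle v,w\rangle=c\operatorname{tr}(\operatorname{ad}_v\operatorname{ad}_w)$ for some $c>0$. The map $\Phi(a\cdot p)=\operatorname{Ad}(a)\operatorname{Ad}(a)^\top$ takes positive definite values and satisfies $\log\Phi(y)=2\operatorname{ad}_{\operatorname{Log}_py}$.

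For a positive definite $Y$, write $N=(Y+\lambda I)^{-1}$. Then

$$\log Y=\int_0^\infty\Big(\frac I{1+\lambda}-N\Big)d\lambda,\qquad\int_0^\infty YN^2\,d\lambda=I.$$

(i) A geodesic of speed $\|w\|$ through $e^v\cdot p$ has the form $e^ve^{sw}\cdot p$. Its image under $\Phi$ is $Y_s=Y^{1/2}e^{sW}Y^{1/2}$, with $W=2\operatorname{ad}_w$. At $s=0$,

$$(\log Y_s)''=\int_0^\infty NY^{1/2}W\,(I-2YN)\,WY^{1/2}N\,d\lambda.$$

Since $\|I-2YN\|_{\rm op}\le1$, the trace norm of this matrix is at most

$$\int_0^\infty\|NY^{1/2}W\|_F^2\,d\lambda=\operatorname{tr}W^2=4\|w\|^2/c.$$

The function under study equals $\frac c2\operatorname{tr}(\operatorname{ad}_g\log Y_s)$, and (i) follows.

(ii) Take $p=x$, $V=-\operatorname{ad}_v$ and $Y_s=\Phi(e^{-sv}\cdot u)=e^{sV}\Phi(u)e^{sV}$. Then

$$F(s):=\tfrac12d(\exp_x(sv),u)^2=\tfrac c8\operatorname{tr}\log^2Y_s,\qquad F'(s)=\tfrac c2\operatorname{tr}(V\log Y_s).$$

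Let $P=\lambda(Y_s+\lambda I)^{-1}$, so that $0\preceq P\preceq I$, and let $X=PV-VP$. Differentiation in $s$ gives

$$P'=-PV-VP+2PVP,\qquad X'=XV(2P-I)+(2P-I)VX.$$

The first identity gives $-\operatorname{tr}(VP')=2\operatorname{tr}(V^2P(I-P))+\|X\|_F^2$. Integrating against $d\lambda/\lambda$, we obtain

$$F''(s)-\|v\|^2=\frac c2\int_0^\infty\|X\|_F^2\,\frac{d\lambda}\lambda.$$

The second identity gives $\|X'\|_F\le2\omega(v)\|X\|_F$. By Grönwall's inequality, $F''(s)-\|v\|^2\le e^{4s\omega(v)}Q(v)$. Taylor's formula on $[0,1]$ finishes the proof. ∎

### B.2 Smoothness Bounds

**Lemma B.2.** *If $h\in\mathcal F_S$, then $\omega(\nabla h(x))\le4S$ for all $x$.*

*Proof.* Write $g=\nabla h(x)$, and suppose $\omega=\omega(g)>0$. In a maximal flat tangent to $g$, there is a root $\alpha$ with $\alpha(g)=\omega$. Let $k=\|\alpha\|$, and let $e$ be the unit vector dual to $-\alpha/k$. Then $\langle g,e\rangle=-\omega/k$. An $\mathfrak{sl}_2$-triple for $\alpha$ gives a totally geodesic hyperbolic plane of curvature $-k^2$ through $x$ and tangent to $e$.

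In this plane, let $m=\exp_x(e/k)$. On the line through $m$ perpendicular to $xm$, let $y_\pm$ be the two points at distance $3/k$ from $x$. The vectors $\operatorname{Log}_xy_\pm$ make an angle $\vartheta$ with $e$, on opposite sides, where $\cos\vartheta=\tanh1/\tanh3\ge3/4$. The midpoint of $y_\pm$ is $m$, so (2) gives

$$h(x)-\frac\omega{k^2}\le h(m)\le\frac{h(y_+)+h(y_-)}2\le h(x)-\frac{9\omega}{4k^2}+\frac{9S}{2k^2}.$$

Hence $\omega\le18S/5$. ∎

Define the convexity slack

$$B_p(y)=h(y)-h(p)-\langle\nabla h(p),\operatorname{Log}_py\rangle\ge0.$$

**Lemma B.3.** *If $h\in\mathcal F_S$, then $\|\nabla B_p(y)\|^2\le18S\,B_p(y)$.*

*Proof.* By (2) and Lemmas B.1(i) and B.2,

$$0\le B_p(\exp_yw)\le B_p(y)+\langle\nabla B_p(y),w\rangle+\tfrac{9S}2\|w\|^2.$$

Take $w=-\nabla B_p(y)/(9S)$. ∎

### B.3 The Slack Controls the Curvature Term

**Lemma B.4.** *Let $h\in\mathcal F_S$, $g=\nabla h(x)$, $B=B_x(u)$ and $K=43200$. Then*

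$$Q(g)\le KSB+\|g\|\sqrt{KSB}.$$

*Proof.* Assume $\rho=d(x,u)>0$, as otherwise $Q=0$. Let $\gamma$ be the unit-speed geodesic from $x$ to $u$, and let $\phi=h\circ\gamma$. The curvature tensor is parallel, so there is a parallel orthonormal frame $E_i$ along $\gamma$ that diagonalizes $J_{\dot\gamma}$, with constant eigenvalues $\alpha_i^2$, $\alpha_i\ge0$. Put

$$w_i(r)=\langle\nabla h(\gamma(r)),E_i(r)\rangle,\qquad\beta(a)=\frac a{\sinh a},\qquad q(a)=a\coth a-1.$$

Solving the Jacobi equation gives two formulas. First, $Q(g)=\sum_iq(\alpha_i\rho)\,w_i(0)^2$. Second, the differential of $\operatorname{Log}_{\gamma(r)}$ at $\gamma(r')$ sends $E_i(r')$ to $\beta(\alpha_i|r-r'|)E_i(r)$. Hence

$$\langle\nabla B_{\gamma(r)}(\gamma(r')),E_i\rangle=w_i(r')-\beta(\alpha_i|r-r'|)\,w_i(r).\tag{5}$$

Apply Lemma B.3 to the pair $\gamma(r),\gamma(r+\ell)$ in both orders, and add. The two slacks sum to $\ell[\phi'(r+\ell)-\phi'(r)]$. We also have the identity

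$$(a-\beta b)^2+(b-\beta a)^2=(1-\beta)^2(a^2+b^2)+2\beta(a-b)^2.$$

With $\beta_i=\beta(\alpha_i\ell)$, it follows that

$$\sum_i\Big[(1-\beta_i)^2w_i(r)^2+2\beta_i\big(w_i(r+\ell)-w_i(r)\big)^2\Big]\le18S\ell\,[\phi'(r+\ell)-\phi'(r)].\tag{6}$$

Let $\Delta=\phi'(\rho/2)-\phi'(0)$. Since $B=\int_0^\rho[\phi'(r)-\phi'(0)]\,dr$, we have $\rho\Delta\le2B$. We now use (6) in two ways.

*Infinitesimal scales.* The functions $w_i$ and $\phi'$ are Lipschitz. Dividing (6) by $\ell^2$ and letting $\ell\to0$ gives $\sum_iw_i'^2\le9S\phi''$ almost everywhere. Therefore

$$\sum_i\int_0^{\rho/2}w_i'^2\le9S\Delta.\tag{7}$$

*Dyadic scales.* Take $r=\ell=\ell_j:=2^{-j}\rho$ for $j\ge2$, divide by $\ell_j$, and sum over $j$. The right side telescopes, so

$$\sum_{j\ge2}\sum_i\frac{(1-\beta(\alpha_i\ell_j))^2}{\ell_j}\,w_i(\ell_j)^2\le18S\Delta.\tag{8}$$

Each direction is now read at its own scale. Let $a_i=\alpha_i\rho$, and let $j(i)$ be the least $j\ge2$ with $2^{-j}a_i\le1$. Define

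$$m_i=2^{j(i)}\big(1-\beta(2^{-j(i)}a_i)\big)^2.$$

By Cauchy–Schwarz, $w_i(0)^2\le2w_i(\ell_{j(i)})^2+2\ell_{j(i)}\int_0^{\rho/2}w_i'^2$. Multiply by $m_i$, note that $m_i\ell_{j(i)}\le\rho$, and sum over $i$. By (7) and (8),

$$\sum_im_iw_i(0)^2\le54S\rho\Delta\le108SB.\tag{9}$$

It remains to compare $q(a_i)$ with $m_i$. For $b\le1$ we have $1-\beta(b)\ge b^2/(6+b^2)\ge b^2/7$.

- If $a_i\le4$, then $j(i)=2$ and $\sqrt{m_i}\ge a_i^2/56$. So $q(a_i)\le a_i^2/3\le20\sqrt{m_i}$.
- If $a_i>4$, then $b=2^{-j(i)}a_i\in(\frac12,1]$ and $m_i\ge a_ib^3/49\ge a_i/400$. So $q(a_i)\le a_i\le400m_i$.

Thus $q(a_i)\le400m_i+\sqrt{400m_i}$ for every $i$. Cauchy–Schwarz and (9) give the claim, with $K=400\cdot108$. ∎

### B.4 Proofs of Theorem 3.3 and Corollary 3.4

Let $C_0=3K$ and $\eta\le1/(C_0S)$. By Lemma B.2, $e^{4\omega(\eta g)}\le e^{16S\eta}\le3$. Also $\langle g,\operatorname{Log}_xu\rangle=h(u)-h(x)-B$. Lemma B.1(ii) with $v=-\eta g$ therefore gives

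$$d(x^+,u)^2\le d(x,u)^2-2\eta[h(x)-h(u)]+\eta^2\|g\|^2+3\eta^2Q(g)-2\eta B.$$

By Lemma B.4 and the AM–GM inequality,

$$3\eta^2Q(g)\le3KS\eta^2B+3\eta^2\|g\|\sqrt{KSB}\le2\eta B+\tfrac94KS\eta^3\|g\|^2.$$

This proves Theorem 3.3.

For Corollary 3.4(a), summing (3) bounds the regret by $R^2/(2\eta)+(1+C_0S\eta)\eta L^2T/2$. Each of these two terms is at most $\frac12(LR\sqrt T+C_0SR^2)$.

For (b), we combine (5), the bound $\beta\le1$ and Lemma B.3 to get

$$\|\nabla h(x)\|^2\le2\|\nabla h(x_\star)\|^2+36S\,B_{x_\star}(x).$$

Since $\nabla f(x_\star)=0$, the mean of $B_{x_\star}(x)$ over $h$ is $f(x)-f(x_\star)$. Using $Z\le2$ and $72S\eta\le1$, we obtain

$$\mathbb Ed_{t+1}^2\le\mathbb Ed_t^2-\eta\,\mathbb E[f(x_t)-f(x_\star)]+4\eta^2\sigma_\star^2.$$

Sum over $t$ and apply (F1). ∎

## C Analysis Under a Lower Curvature Bound

*Proof of Theorem 3.5.* Let $\sigma(s)=\exp_x(-sg)$ and $\rho(s)=d(\sigma(s),u)$. The function $\rho$ is Lipschitz, and the first variation inequality gives

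$$(\rho^2/2)'\le-\langle\dot\sigma(s),\operatorname{Log}_{\sigma(s)}u\rangle\quad\text{for almost every }s.$$

We compare with a point closer than $u$. Fix $s\in(0,\eta]$ and $\lambda\in(0,1]$, and let $z=\exp_{\sigma(s)}(\lambda\operatorname{Log}_{\sigma(s)}u)$. Convexity, used twice, and then smoothness give

$$\begin{aligned}\langle-g,\operatorname{Log}_xz\rangle&\ge h(x)-h(z)\\&\ge\lambda[h(x)-h(u)]+(1-\lambda)[h(x)-h(\sigma(s))]\\&\ge\lambda[h(x)-h(u)]+(1-\lambda)\big(1-\tfrac{Ss}2\big)s\|g\|^2.\end{aligned}$$

Insert this into Lemma A.1, where $\ell=\lambda\rho$, and divide by $\lambda$:

$$(\rho^2/2)'\le-[h(x)-h(u)]+s\|g\|^2\Big(1+a\lambda+b\,\frac{1-\lambda}\lambda\Big),\qquad a=\frac{|\kappa|\rho^2}3,\quad b=\frac{Ss}2.$$

Choose $\lambda=\sqrt{b/a}$ if $b\le a$, and $\lambda=1$ otherwise. In both cases the bracket is at most $1+2\sqrt{ab}\le1+\rho\sqrt{|\kappa|S\eta}$. Since $\rho(s)\le d(x,u)+\eta\|g\|$, integration over $[0,\eta]$ gives (3). ∎

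## D Learning-Rate-Free Analysis

### D.1 Supporting Analysis

Define the noise

$$N_s=[f(x_s)-f(x_\star)]-[h_s(x_s)-h_s(x_\star)].$$

It is a martingale difference lying in a predictable interval of length $2Ld_s$.

**Lemma D.1.** *Suppose $A_t$ is nondecreasing and step $t$ has factor $Z_t\ge0$ at $x_\star$. Let $D=d_0+\bar r_T$ and $\Lambda=\log_+(D/\epsilon)$. With probability at least $1-\delta/2$,*

$$f(\tilde x_\tau)-f(x_\star)\le\frac{2e\Lambda}T\Big(2DA_{T-1}+\frac12\sum_{s<T}Z_s\eta_s\|g_s\|^2+3LD\sqrt{T\theta}\Big).$$

*Proof.* Multiply (3) by $A_s/2$ and sum:

$$\sum_{s<t}\bar r_s[h_s(x_s)-h_s(x_\star)]\le\frac12\sum_{s<t}A_s(d_s^2-d_{s+1}^2)+\frac{\bar r_t}2\sum_{s<t}Z_s\eta_s\|g_s\|^2.$$

Summation by parts and the bound $|d_s-d_t|\le2\bar r_t$ give

$$\sum_{s<t}A_s(d_s^2-d_{s+1}^2)\le A_{t-1}\big(\max_{s\le t}d_s^2-d_t^2\big)\le4\bar r_tDA_{t-1}.$$

By (F4), with probability at least $1-\delta/2$, all partial sums of $N_s/(d_0+\bar r_s)$ up to time $T$ are at most $L\sqrt{2T\theta}$ in absolute value. The weights $\bar r_s(d_0+\bar r_s)$ are nondecreasing. So summation by parts gives $\sum_{s<t}\bar r_sN_s\le3\bar r_tLD\sqrt{T\theta}$ for all $t\le T$.

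If $T\ge2\Lambda$, then (F2) gives $\sum_{s<\tau}\bar r_s/\bar r_\tau\ge T/(2e\Lambda)$, and (F1) finishes the proof. If $T<2\Lambda$, the claim follows from the trivial bound $LD$. ∎

### D.2 Proof of Theorem 3.7

Steps with $G_t=0$ do not move and have $h_t(x_t)\le h_t(x_\star)$, so they add nothing to the weighted regret. Write $G=G_{T-1}\le L^2T$ and $\zeta=\zeta_\kappa(D)$. By (F3), $\sum\eta_s\|g_s\|^2\le2D\sqrt G$.

Since $d_s+\eta_s\|g_s\|\le2D$, Theorem 3.5 and (F3) give

$$\sum(Z_s-1)\eta_s\|g_s\|^2\le2\zeta\sqrt S\sum\eta_s^{3/2}\|g_s\|^2\le8\zeta\sqrt S\,D^{3/2}G^{1/4}\le4D\sqrt G+4\zeta^2SD^2.$$

In the symmetric case, take $Z_s=2$ when $\eta_s\le1/(C_0S)$. At the other steps $\sqrt{G_s}<C_0SD$, and we take the classical factor $Z_s=\zeta$. By (F3), those steps contribute at most $2C_0\zeta SD^2$ to $\sum Z_s\eta_s\|g_s\|^2$.

In both cases, Lemma D.1 gives the result. ∎

### D.3 Proof of Theorem 3.8

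Let $A=17L\sqrt{T\theta}$. In both versions of the schedule $\eta_t$ is predictable. As long as $\bar r_t\le3d_0$, both also satisfy

$$\eta_t\le\bar r_t/A,\qquad S\chi(\bar r_t)\,\eta_t\le1.$$

At such times we can take $Z_t\eta_t\le10d_0/A$. In the symmetric case this follows from $Z_t\le2$. In general $\sqrt{|\kappa|S\eta_t}\le1/\bar r_t$, so Theorem 3.5 gives

$$Z_t\eta_t\le\frac{\bar r_t+d_t+\eta_t\|g_t\|}A\le\frac{d_0+3\bar r_t}A.$$

Consequently, if $t\le T$ and $\bar r_{t-1}\le3d_0$, summing (3) gives

$$d_t^2\le d_0^2+\frac{30d_0^2L^2T}{A^2}+M_t\le2d_0^2+M_t,\qquad M_t=\sum_{s<t}2\eta_sN_s\mathbf 1\{\bar r_s\le3d_0\}.$$

The increments of $M_t$ lie in predictable intervals of length at most $48Ld_0^2/A$. By (F4),

$$\mathbb P\big(\max_{t\le T}M_t\ge2d_0^2\big)\le\exp\big(-A^2/(288L^2T)\big)\le\delta/4.$$

Outside this event, induction gives $d_t\le2d_0$ and $\bar r_t\le3d_0$ for all $t\le T$. Now apply Lemma D.1 with

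$$D\le4d_0,\qquad A_{T-1}\le A+3Sd_0\chi(3d_0),\qquad\sum Z_s\eta_s\|g_s\|^2\le Ld_0\sqrt T.\qquad∎$$

## E Analysis of the Examples

### E.1 Proof of Theorem 5.1

Fix a unit-speed geodesic $\gamma$. Let $x_0=\gamma(0)$ and $h_\pm=H(d(\cdot,\gamma(\pm R)))$. These losses are convex, $1$-Lipschitz and $\coth(1)$-smooth. Draw the signs $\xi_t$ independently with mean $\mu=\sqrt{R/(32T)}$.

Projection onto $\gamma$ decreases both losses. The function $f\circ\gamma$ has slope $-\mu$ on $[1-R,R-1]$ and positive slope at $R$. Hence $d_0\in[R-1,R]$. The iterates stay on $\gamma$, and we write $x_t=\gamma(y_t)$.

(a) Until $\bar r_t$ exceeds $R/2$, we have $G_t=t+1$ and $y_{t+1}=y_t+\eta_t\xi_t$. The step size is predictable and satisfies

$$\eta_t^2=\frac{\bar r_t\tanh\bar r_t}{t+1}\le\frac R{2(t+1)}.$$

The stopped process has total drift at most $\mu\sqrt{2RT}=R/4$. Its martingale part has variance at most $\frac R2\log_+T$. By Kolmogorov's inequality, that part leaves $[-R/4,R/4]$ with probability at most $8\log_+T/R\le1/4$.

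Otherwise all iterates and averages lie in $\gamma([-R/2,R/2])$. There the gap is at least $\mu(R/2-1)\ge\mu R/4\ge\frac1{23}R\sqrt{R/T}$.

(b) Since $\bar r_t\le2^t$, the first four gradients have norm one. So for $t\ge3$ the step length is at most $\bar r_t/2$. Outside $[-R,R]$, both losses push inward. By induction, $\bar r_t\le2R$ for all $t$. Apply Theorem 3.7 on the manifold $\gamma\cong\mathbb R$, with $\kappa=0$, and use $T\ge R^2$. ∎

### E.2 Proof of Theorem 5.2

**The surface.** Let $w=\sqrt\eta/40$. Choose a smooth $\varphi$ with $\varphi=1$ on $(-\infty,0]$, $0\le\varphi''\le1$, and $\varphi'=w$ on $[2w,\infty)$. Give $\mathbb R^2$ the metric $da^2+\varphi(a)^2db^2$. It is complete, with curvature $-\varphi''/\varphi\in[-1,0]$. Both coordinate axes are geodesics. In particular, the half-plane $\{a\ge0\}$ is convex.

**The losses on a strip.** Fix a smooth, odd, nondecreasing function $\nu$ that vanishes only at $0$ and equals $1$ on $[1,\infty)$. Define $p(a)$, up to an additive constant, by

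$$p'(a)=w^3\nu(a+R+1)+16\int_{-\infty}^a(\varphi'/\varphi)^2.$$

The integral is at most $w\int\varphi'/\varphi^2\le w$, so $|p'|\le17w$. Since $p''\ge0$ and $\varphi'p'\ge0$, the function $p$ is geodesically convex. Its Hessian is bounded.

Let $q_\pm=\frac12(b\mp1)^2$. In the orthonormal frame $(\partial_a,\partial_b/\varphi)$,

$$\operatorname{Hess}(p+q_\pm)=\begin{pmatrix}p''&-\varphi'(b\mp1)/\varphi^2\\-\varphi'(b\mp1)/\varphi^2&\varphi^{-2}+\varphi'p'/\varphi\end{pmatrix}.$$

On the strip $|b|\le3$ this matrix is bounded. It is also positive semidefinite there, because $p''\ge16(\varphi'/\varphi)^2$.

**Extension to the whole surface.** Let $\rho$ be the distance to the axis $\{b=0\}$, so that $|b|\le\rho\le\varphi(a)|b|$. Off the axis, Hessian comparison gives $0\preceq\operatorname{Hess}\rho\preceq I$.

Fix a smooth, convex, nondecreasing $W$ with bounded first and second derivatives, such that $W=-1$ on $[0,2]$ and $W(3)=10$. Fix a smooth convex $m$ with $m(s)=|s|$ for $|s|\ge1$, and let $M(s,s')=\frac12(s+s'+m(s-s'))$. This smooth maximum is convex, nondecreasing in each argument, and at least $\max(s,s')$. Define

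$$h_\pm=\begin{cases}M\big(p+q_\pm,\ p+W(\rho)\big),&|b|<3,\\p+W(\rho),&|b|\ge3.\end{cases}$$

The two formulas agree just inside the strip, where $q_\pm\le8$ and $W(\rho)\ge9$. So $h_\pm$ are smooth and convex, with universally bounded gradients and Hessians. We sample them with equal probability.

On $\Omega=\{a\le1,\ |b|\le1\}$ we have $\rho\le2$, and hence $h_\pm=p+q_\pm$. Everywhere $f\ge p+\frac12$, with equality exactly when $b=0$. Therefore $x_\star=(-R-1,0)$, and

$$f-f(x_\star)\ge w^3R\quad\text{on }\{a\ge0\}.\tag{10}$$

We start from $x_0=(4w,0)$, so that $d_0=R+1+4w$.

**One step.** Take a step with sign $\xi$ from $(a,b)\in\Omega$, where $a\ge0$. Parametrize it by $s\in[0,1]$. The geodesic equations give $\varphi^2\dot b=-\eta(b-\xi)$ and $\ddot a=\eta^2(b-\xi)^2\varphi'/\varphi^3$, where $b-\xi$ is evaluated at the starting point. Hence $b^+$ lies between $b$ and $\xi$, and

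$$a^+=a-\eta p'(a)+\eta^2(b-\xi)^2\int_0^1(1-s)\frac{\varphi'}{\varphi^3}(a(s))\,ds.$$

Throughout the step, $-17\eta w\le a(s)-a\le2\eta^2w$. In particular, $|a(s)-a|\le w$.

If $a\in[\frac12,1]$, then $p'(a)\ge w^2\ge2\eta w$, so $a^+\le a$. Thus the step always ends in $\Omega$.

If $a\in[3w,5w]$, then $p'(a)\le81w^3\le\eta w/16$. Along such a step, $\varphi'=w$ and $\varphi^3\le2$. Therefore

$$a^+-a\ge\frac{\eta^2w}{16}\big(4(b-\xi)^2-1\big).\tag{11}$$

**Part (a).** The coordinate $a$ is $1$-Lipschitz, so (11) at $x_0$ gives $d_1\ge d_0+3\eta^2w/16$. Also $h_\pm(x_0)\ge h_\pm(x_\star)$ and $\|g_0\|^2\le2$. So (3) forces $Z\ge3Rw/16$.

**Part (b).** Let $X_t=3$ if $\xi_t$ is opposite to the sign of $b_t$, counting $0$ as positive, and let $X_t=-1$ otherwise. These variables are i.i.d. and uniform on $\{3,-1\}$. The bracket in (11) is at least $X_t$.

Suppose $n\le T$ is the first time with $a_n<3w$, and let $k<n$ be the last earlier time with $a_k\ge4w$. Then $x_k,\dots,x_{n-1}$ lie in $\Omega$ and have $a\in[3w,5w]$. By (11),

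$$\sum_{t=k}^{n-1}X_t<-16/\eta^2.$$

Since $\mathbb E(2/3)^{X_t}<1$, Ville's inequality shows that, for a fixed $k$, this occurs for some $n$ with probability at most $(2/3)^{16/\eta^2}\le e^{-1/\eta^2}$.

A union bound over $k$ shows that, with probability at least $1-Te^{-1/\eta^2}$, all iterates lie in the convex set $\{a\ge0\}$. So do their geodesic averages. By (10), all these points have gap at least $R\eta^{3/2}/64000$. ∎
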